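# A Short Proof that Vickrey Payments Reveal Universal Prices

Claude

*Autonomous unpublished manuscript*

### Abstract

Lahaie and Parkes showed that the messages of a communication protocol determine a Vickrey outcome exactly when they determine a universal price equilibrium. We give a short, self-contained proof for arbitrary valuation classes, with externalities allowed. The proof reads prices as valuations. After normalization, universal prices are precisely the upper bounds on the true valuations that have the same Vickrey outcome. The supremum of the valuations consistent with a message is such a bound, because a maximum and a supremum can be taken in either order.

## 1 Introduction

A combinatorial auction can often stop before the bidders have described their valuations in full. How early it can stop depends on what it must compute. To certify an optimal allocation, it must learn enough to name competitive equilibrium prices. To certify Vickrey payments too, it must learn enough to name *universal* prices, which remain equilibrium prices when any one bidder leaves.

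This last statement and its converse form Theorem 4 of Lahaie and Parkes [5], which they call their main result. Their proof of necessity uses three separate arguments: one for the full economy, one for the buyers in the smaller economies, and one for the seller in those economies. Sufficiency takes a fourth.

We replace these by one chain of inequalities and one identity. The chain, in Section 3, turns the equilibrium conditions into the statement that prices bound the valuations and share their Vickrey outcome. Sufficiency is then immediate. The identity, in Section 4, shows that a Vickrey outcome common to a product set of valuations is also the outcome of its supremum. This gives necessity. No outside result is used.

**Related work.** Nisan and Segal [9] and Parkes [10] showed that finding an optimal allocation reveals supporting prices. We use the prices of Nisan and Segal, as does [5]. The normalization and the splitting of a supremum over a product set also come from [9]. Our chain of inequalities is an instance of the complementary slackness reasoning familiar from Bikhchandani and Ostroy [1].

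The formula for Vickrey payments in terms of universal prices is due to Parkes and Ungar [11]. Mishra and Parkes [8] show that such prices are necessary and sufficient for ascending auctions to reach the Vickrey outcome. Lahaie and Lubin [4] give a recent account of sufficiency, and we borrow their indexing of economies. The resemblance between prices and valuations is noted in [4, 5, 9]. Matsushima [7] uses a related device, a representative valuation profile computed from an auction's history, to test whether enough has been learned for a Vickrey outcome.

What we contribute is the shorter route to the general theorem. The proof in [5] is the only one at this generality that we have examined, and our detailed comparison is with it. Lahaie and coauthors return to the subject in [2, 3, 6], whose full texts we have not consulted.

## 2 The Models

### 2.1 Vickrey Outcomes and Universal Prices

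Let $N=\{1,\dots,n\}$ be the agents and $K$ a finite nonempty set of allocations. A *profile* is a tuple $x=(x_1,\dots,x_n)$ of functions $x_i:K\to\mathbb R$. Both valuations $v$ and personalized prices $p$ are profiles. We write $v\le p$ if $v_i(k)\le p_i(k)$ for all $i$ and $k$.

For $j=0,1,\dots,n$, *economy $j$* consists of the agents $i\in N$ with $i\ne j$. Thus economy $0$ contains everyone.

**Definition 1** *A pair $(\hat k,q)\in K\times\mathbb R^n$ is a **Vickrey outcome** of a profile $x$, written $(\hat k,q)\in F(x)$, if $\hat k$ maximizes $\sum_i x_i$ and*

$$q_j=\max_{k\in K}\sum_{i\ne j}x_i(k)-\sum_{i\ne j}x_i(\hat k)\qquad\text{for all } j\in N. \tag{1}$$

**Definition 2** *Given profiles $v,p$ and an allocation $\hat k$, put $k_0=\hat k$, and for each $j\in N$ choose $k_j$ maximizing $\sum_{i\ne j}v_i$. The pair $(\hat k,p)$ is a **universal price equilibrium** for $v$, written $(\hat k,p)\in E(v)$, if for every $j=0,\dots,n$,*

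$$k_j \text{ maximizes } v_i-p_i \text{ for each } i\neq j, \tag{2}$$

$$k_j \text{ maximizes } \sum_{i\ne j}p_i. \tag{3}$$

These are conditions (10)–(13) of [5]. Our proofs work for any choice of $k_1,\dots,k_n$, and Lemma 1 shows that the choice does not affect $E$.

### 2.2 Communication Protocols

Agent $i$ has a valuation in an arbitrary set $V_i\subseteq\mathbb R^K$. A *state* is an element of $V=V_1\times\dots\times V_n$.

**Definition 3** [9] *A **nondeterministic protocol** $\langle W,\mu,g\rangle$ has a message set $W$ and an output function $g$ on $W$. Agent $i$ with valuation $v_i$ accepts a set of messages $\mu_i(v_i)\subseteq W$, and $\mu(v)=\bigcap_i\mu_i(v_i)$ is nonempty in every state. The protocol **realizes** a correspondence $C$ if $g(w)\in C(v)$ whenever $w\in\mu(v)$.*

A state $v$ is *consistent* with $w$ if $w\in\mu(v)$. A message is *used* if some state is consistent with it. Since each agent accepts or rejects on its own, the states consistent with a message form a product set.

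## 3 Parallels between Prices and Valuations

Fix an allocation $\hat k$. Adding a constant to an agent's valuation, or to its prices, changes nothing in Definitions 1 and 2. We may therefore *normalize* any profile $x$ so that $x_i(\hat k)=0$ for all $i$. Define

$$G_j(x)=\max_{k\in K}\sum_{i\ne j}x_i(k),\qquad G=(G_0,G_1,\dots,G_n).$$

For a normalized profile, Definition 1 reads

$$(\hat k,q)\in F(x)\iff G(x)=(0,q). \tag{4}$$

Definition 2 can be put in the same terms.

**Lemma 1** *Let $v$ and $p$ be normalized at $\hat k$. Then $(\hat k,p)\in E(v)$ if and only if $v\le p$ and $G(v)=G(p)=(0,q)$ for some $q\in\mathbb R^n$.*

**Proof:** Condition (2) for $j=0$ says that $v\le p$. Both sides of the equivalence thus include this inequality, so assume it. Each $v_i-p_i$ then has maximum $0$, attained at $\hat k$. For every $j=0,\dots,n$,

$$\sum_{i\ne j}v_i(k_j)\;\le\;\sum_{i\ne j}p_i(k_j)\;\le\;G_j(p). \tag{5}$$

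The first inequality is tight exactly when (2) holds, and the second exactly when (3) holds. Hence $(\hat k,p)\in E(v)$ if and only if the two ends of (5) agree for every $j$. For $j\in N$ this says $G_j(v)=G_j(p)$. For $j=0$ it says $G_0(p)=0$, which also forces $G_0(v)=0$ because $0\le G_0(v)\le G_0(p)$. $\square$

## 4 From Vickrey Payments to Universal Prices

**Theorem 1** (Lahaie and Parkes [5], Theorem 4) *Fix $W$, $\mu$ and $h:W\to K$. There is an assignment $q$ of payments to messages such that $\langle W,\mu,\langle h,q\rangle\rangle$ realizes $F$ if and only if there is an assignment $p$ of prices to messages such that $\langle W,\mu,\langle h,p\rangle\rangle$ realizes $E$.*

*Given either assignment, the other can be chosen so that $(h(w),q(w))\in F(p(w))$ for every used message $w$.*

**Proof:** Unused messages impose no conditions. Fix a used message $w$ and normalize all profiles at $\hat k=h(w)$. The normalized states consistent with $w$ form the nonempty product

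$$R=R_1\times\dots\times R_n,\qquad R_i=\{v_i-v_i(\hat k)\;:\;v_i\in V_i,\ w\in\mu_i(v_i)\}.$$

**(sufficient)** Suppose $(\hat k,p)\in E(v)$ for all $v\in R$. Set $q_j=G_j(p)$ for $j\in N$. By Lemma 1, every $v\in R$ has $G(v)=G(p)=(0,q)$. By (4), $(\hat k,q)$ is a Vickrey outcome of $p$ and of every $v\in R$.

**(necessary)** Suppose $(\hat k,q)\in F(v)$, that is $G(v)=(0,q)$, for all $v\in R$. Set

$$p_i(k)=\sup_{v_i\in R_i}v_i(k)\in(-\infty,+\infty].$$

Since $R$ is a product, a sum of these suprema is the supremum of the sum. So for every $j=0,\dots,n$,

$$G_j(p)\;=\;\max_{k\in K}\,\sup_{v\in R}\,\sum_{i\ne j}v_i(k)\;=\;\sup_{v\in R}\,G_j(v). \tag{6}$$

Thus $G(p)=(0,q)$, and $G_0(p)=0$ shows that every price is finite. By construction $p$ is normalized and $v\le p$ for all $v\in R$. Lemma 1 gives $(\hat k,p)\in E(v)$ for all $v\in R$, and (4) gives $(\hat k,q)\in F(p)$. $\square$

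The statement in [5] names $q$ in advance, but its proof of sufficiency constructs $q$ from the prices, as it must. We have made that quantifier explicit.

The saving comes from the order of the argument. In [5], the buyers' condition (2) for the smaller economies is established before the seller's condition (3). This is done by contradiction: a second state is extracted from a strict inequality with a supremum, and the optimal allocations of the two states are compared through an auxiliary lemma on payments. A further supremum calculation then derives (3) from (2).

Identity (6) instead computes the seller's maximum revenue first, in all $n+1$ economies at once, without naming an optimal allocation for any of the smaller ones. Conditions (2) and (3) then follow together, because the two ends of (5) coincide. The same identity shows that the prices are finite, and the same chain proves the converse.

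## 5 Application to Preference Elicitation

Lahaie and Parkes use their theorem to add Vickrey payments to their conversion of learning algorithms into elicitation algorithms. For completeness we verify their procedure, taking the learners' hypotheses themselves as prices. These are the maximal prices of [5], and choosing them avoids any appeal to linear programming duality.

Here an allocation gives each agent a bundle, and an agent's values and prices depend only on its own bundle. The queries are as follows.

- A *membership* or *value* query asks for the value of a bundle.
- An *equivalence* query proposes a hypothesis. The reply confirms it or gives a bundle on which it is wrong.
- A *universal demand* query quotes nonnegative prices and lists at most $n$ bundles. The agent confirms that all of them maximize its utility, or names a listed bundle $S$ and a bundle $S'$ that it strictly prefers to $S$. An ordinary *demand* query lists one bundle.

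**Theorem 2** (after [5]) *Suppose each $v_i$ is exactly learned by an algorithm $A_i$ from membership and equivalence queries, with at most $T$ queries in total. Then a Vickrey outcome can be found with at most $2T$ value queries and $n(T+1)$ universal demand queries. For an optimal allocation alone, ordinary demand queries suffice.*

**Proof:** Run each $A_i$, answering membership queries by value queries, until it halts or poses an equivalence query. Let $\tilde v_i$ be its hypothesis, and let $p_i$ be $\tilde v_i$ plus a constant that makes it nonnegative. For $j=0,\dots,n$, choose $k_j$ maximizing $\sum_{i\ne j}p_i$. Query each agent $i$ at prices $p_i$ about its bundles in the allocations $k_j$ with $j\ne i$.

If some agent $i$ prefers $S'$ to $S$, then $v_i-\tilde v_i$ takes different values on these bundles, so it is nonzero on one of them. In particular $A_i$ has not halted. Two value queries identify a counterexample, which we give to $A_i$ before repeating. This happens at most $T$ times, and each learner query costs at most two value queries.

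If all agents confirm, then $k_j$ maximizes both $\sum_{i\ne j}p_i$ and $\sum_{i\ne j}(v_i-p_i)$, and hence $\sum_{i\ne j}v_i$. So $(k_0,p)\in E(v)$. By Lemma 1 and (4), formula (1) with $x=p$ and $\hat k=k_0$ gives the true Vickrey payments. For the allocation alone, run the same procedure with $j=0$ only. $\square$

## 6 Conclusions and Future Work

Universal prices are normalized upper bounds on the valuations that leave the Vickrey outcome unchanged. Any message that determines this outcome supplies such a bound, namely the supremum of the valuations consistent with it.

The argument does not bound the size of these prices in a given bidding language. It would be useful to know for which languages and protocols the supremum has a succinct representation that can be computed efficiently from the message.
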